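\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\thmsubhead}[1]{\par\smallskip\noindent\textit{#1.}\quad}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\hmax}{h_{\max}}
\newcommand{\Cup}{}
\renewcommand{\Cup}{\overline C_{\mathrm{opt}}}
\newcommand{\Clow}{\underline C_{\mathrm{opt}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tan}{Tan}

\title{Closing the Uncertainty Zone:\\ Sharp Thresholds for Manifold Separation in Mutual-$k$NN Graphs}
\author{Claude}
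\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering by the connected components of a mutual $k$-nearest-neighbor graph fails as soon as one edge joins two different manifolds. Kinger, Dyballa and Zucker showed that such a bridge is absent when the ratio of offset to fill distance exceeds one constant, and present when the ratio is below a much smaller one. We determine what happens in between, for large samples from closed manifolds. Every pair of manifolds has a single threshold, given by an integral formula, even when the sampling densities are only measurable. We then find the best possible values of the two universal constants, for $k\sim A\log n$ with any $A>0$ and for any bounded imbalance between the samples. The optimal lower constant depends on the ambient dimension, because smooth manifolds of low codimension cannot come close at just one site. Under uniform sampling, the threshold solves a scalar equation in an exponent that measures the region of near contact. For equally and nearly uniformly sampled surfaces in $\R^3$ with $A=12$, the range of undecided ratios shrinks from $[0.43,16.97]$ to $[3.82,3.98]$, and neither endpoint can be improved.
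\end{abstract}

\section{Introduction}
\label{sec:intro}

A neighborhood graph can recover clusters only if it keeps them apart. When the clusters are manifolds and the estimated clusters are the connected components of the graph, one edge between two manifolds merges them. We call such an edge a \emph{bridge}. It has long been known that bridges disappear when the gap between clusters is much larger than the typical neighborhood \citep{brito,maier,ariascastro}. The difficult case is the one in which these two lengths are comparable.

\citet{kdz} study this case for the mutual-$k$NN graph through the ratio $\rho=\Delta/\hmax$. Here $\Delta$ is the distance between two $d$-dimensional manifolds and $\hmax$ is the radius of the largest hole in the sample. They assume that small balls have mass between $\underline c\,r^d$ and $\overline c\,r^d$, and take $k=\lceil A\log(4n/\delta)\rceil$ with $A\ge3/\varepsilon_0^2$ and $\varepsilon_0\in(0,1)$. Their main theorem excludes bridges when $\rho>\overline C$. If the two sample sizes are within a factor of two, it also produces a bridge when $\rho<\underline C$. For fixed $\delta$ and comparable sample sizes, their constants converge to the values given by
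\begin{equation}
\label{eq:kdz}
\overline C^{\,d}=\frac{12\,\kappa A}{1-\varepsilon_0},
\qquad
\underline C^{\,d}=\frac{A}{2^{d+4}(1+2a)^d\,\kappa},
\qquad \kappa:=\frac{\overline c}{\underline c},
\end{equation}
where $a\in(0,1/8)$. They call $[\underline C,\overline C]$ the uncertainty zone, and build on it an interval estimator for the number of clusters.

The zone could be wide for three different reasons. The graph might behave randomly over a range of ratios. Different geometries might fuse at different ratios. Or the estimates might be loose. In this paper we separate the three effects.

We prove three theorems. First, the randomness of the sample contributes nothing to leading order: each configuration has one threshold, and the transition takes place within a factor $1\pm\varepsilon$ of it (Theorem~\ref{thm:single}). Second, we find the optimal replacements for both constants in \eqref{eq:kdz}, with matching examples (Theorem~\ref{thm:optimal}). Third, under uniform sampling we identify the geometric quantity, a contact exponent, that locates the threshold (Theorem~\ref{thm:contact}).

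\section{Background}
\label{sec:background}

\textit{Separation in neighborhood graphs.}
\citet{brito} showed that the mutual-$k$NN graph with $k$ of order $\log n$ recovers clusters at a fixed distance from one another. \citet{maier} gave finite-sample bounds and optimized them over $k$. \citet{ariascastro} allowed the separation to shrink, provided that it stays of larger order than the neighborhood radius. The theorem of \citet{kdz} is the closest predecessor of ours, and we know of no sharper two-sided result at the critical scale. These works exclude bridges by bounding the largest neighborhood radius. A mutual bridge needs two large neighborhoods that face each other, in the part of the sample where the manifolds are close. Both requirements enter the exact constants.

\textit{Extremes at the logarithmic scale.}
Strong laws for the largest $k$NN radius with $k\sim A\log n$ balance a Poisson rate function against the number of places where a deviation can occur \citep{penrose}. In a polytope, that number is governed by the dimension of a face \citep{pypolytope}. Our contact exponent plays the analogous role. \citet{bbsw} proved that connectivity of the planar $k$NN graph has a critical constant by reducing it to local events in separated boxes, a device that we also use. For fixed regular distributions, sharp asymptotics of the fill distance are known \citep{reznikov,pycover}. We prove the version needed here, in which the density may oscillate at the sampling scale.

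\section{A Sharp Cluster-Separation Criterion}
\label{sec:criterion}

We use the model of \citet{kdz}, with a named lower bound on the reach and with an arbitrary constant $\beta$ in place of their balance factor of two. Throughout, $B(x,r)$ is an open Euclidean ball and $\omega_d$ is the volume of the unit ball in $\R^d$.

\begin{assumption}[Geometry and sampling]
\label{ass:model}
The sets $\M_1,\M_2\subset\R^D$ are disjoint, compact, connected $C^2$ submanifolds without boundary, of dimension $d$ and reach at least $\tau$. Each $\M_i$ carries a probability measure $\mu_i$ with
\[
\underline c\,r^d\le\mu_i(B(x,r))\le\overline c\,r^d
\qquad(x\in\M_i,\ 0<r\le r_*).
\]
The samples $S_1,S_2$ are independent, $S_i$ consists of $n_i$ independent draws from $\mu_i$, and $n_1\le n_2\le\beta n_1$.
\end{assumption}

Put $n=n_1+n_2$, $p_i=n_i/n$ and $\mu=p_1\mu_1+p_2\mu_2$. The offset, the fill distance and their ratio are
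\[
\Delta=\dist(\M_1,\M_2),\qquad
\hmax=\max_{i}\max_{x\in\M_i}\dist(x,S_i),\qquad
\rho=\Delta/\hmax .
\]
The graph $G_k^{\mathrm{mut}}$ joins two points of $S=S_1\cup S_2$ if each is among the $k$ nearest neighbors of the other. Ties may be broken in any way. A bridge is an edge between $S_1$ and $S_2$.

The transition occurs at offsets that shrink with $n$. We therefore consider sequences of \emph{configurations} $(\M_i,\mu_i,n_i)_{i=1,2}$ with $n\to\infty$, in which only $d,D,\tau,\underline c,\overline c,r_*,\beta$ are held fixed. A statement holds \emph{with high probability} (whp) if it fails with probability $O(n^{-c})$ for some $c>0$.

\begin{definition}[Thresholds]
A number $C$ is an \emph{upper threshold} if, for each fixed $\varepsilon\in(0,1)$, the implication
\[
\rho>(1+\varepsilon)C\quad\Longrightarrow\quad G_k^{\mathrm{mut}}\text{ has no bridge}
\]
holds whp. It is a \emph{lower threshold} if the same is true of
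\[
\rho<(1-\varepsilon)C\quad\Longrightarrow\quad G_k^{\mathrm{mut}}\text{ has a bridge}.
\]
It is a \emph{sharp threshold} if it is both.
\end{definition}

\subsection{One threshold for each configuration}

A \emph{pair} is an element $(x,y)$ of $\M_1\times\M_2$. For a pair, write
\[
B_x=B(x,\|x-y\|),\qquad B_y=B(y,\|x-y\|),\qquad W=\max\{\mu(B_x),\mu(B_y)\}.
\]
The pair can be a bridge only if both balls contain at most $k$ sample points. The large-deviation cost of this event at sample size $m$ is
\begin{equation}
\label{eq:cost}
I_m(x,y)=\sup_{u,v\in(0,1]}\Bigl\{m\int\bigl(1-u^{\mathbf 1_{B_x}}v^{\mathbf 1_{B_y}}\bigr)\,d\mu+k\log(uv)\Bigr\}.
\end{equation}
It depends on the pair only through the masses of $B_x$, $B_y$ and $B_x\cap B_y$.

\begin{definition}[Critical sample size and critical ratio]
For real $m,r>0$ let
\[
Z(m)=\iint W^{-2}e^{-I_m(x,y)}\,d\mu_1(x)\,d\mu_2(y),
\qquad
F(m,r)=r^{-d}\sum_{i=1}^2\int e^{-mp_i\mu_i(B(x,r))}\,d\mu_i(x),
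\]
and set
\[
m^\star=\inf\{m:Z(m)\le1/k\},\qquad
\bar h(m)=\inf\{r:F(m,r)\le1\},\qquad
C^\star=\Delta/\bar h(m^\star).
\]
\end{definition}

Informally, $Z$ counts the sites that carry a bridge and $F$ counts the holes of radius $r$. Both are nonincreasing in their arguments, and so is $\bar h$. For $k\ge2$ the numbers $m^\star$ and $C^\star$ are positive and finite. They depend on $\mu_1,\mu_2,p_1$ and $k$, but not on $n$.

\begin{theorem}[Sharp threshold for manifold separation]
\label{thm:single}
Let Assumption~\ref{ass:model} hold. Suppose that $k=o(n)$ and $k\ge A_0\log n$ for some fixed $A_0>0$.
\begin{enumerate}
\item[(i)] Fix $\varepsilon\in(0,1)$. If $n\ge(1+\varepsilon)m^\star$, then whp there is no bridge. If $n\le(1-\varepsilon)m^\star$, then whp there is a bridge.
\item[(ii)] The number $C^\star$ is a sharp threshold for $\rho$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
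The full argument is in App.~\ref{app:single}.

\emph{Step 1: the fill distance is deterministic to first order.} We show that $\hmax$ is within a factor $1\pm\varepsilon$ of $\bar h(n)$. This reduces (ii) to (i).

\emph{Step 2: above $m^\star$.} A sampled pair is a bridge with probability at most $e^{2-I_n}$. Raising the sample size by a fixed factor above $m^\star$ raises every cost by a multiple of $k$, so the expected number of bridges becomes exponentially small.

\emph{Step 3: below $m^\star$.} A change of measure shows that a bridge appears near a pair with probability at least $e^{-I_n-o(k)}$. Either some pair has room to spare in both balls, or there are enough separated pairs for one of these rare events to occur.

Step 3 combines the occupied caps of \citet{kdz} with the exponential tilting used in the proof of Cram\'er's theorem \citep{dz}.

\section{From a sharp threshold to the optimal bracket}
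\label{sec:optimal}

The constants in \eqref{eq:kdz} apply to all configurations at once. We now find the best constants of this kind. For $a>0$ define the Poisson lower-tail rate
\[
J_a(t)=\sup_{0<u\le1}\{t(1-u)+a\log u\}
=\begin{cases}t-a-a\log(t/a),&t\ge a,\\0,&0\le t\le a.\end{cases}
\]
For $b\ge1$ and $\theta\ge0$ let
\[
T_b(A,\theta)=\max\{t>0:J_A(t)+J_A(bt)\le\theta\}.
\]
Thus $T_b(A,0)=A/b$, and $T_1(A,\theta)=A+\sqrt{\theta A}+\theta/3+O(A^{-1/2})$ as $A\to\infty$.

The upper constant comes from an extremal problem. The density should be low enough to permit a bridge, yet high enough to prevent large holes. A \emph{profile} is a measurable function $\phi:\R^d\to[1,\kappa]$, and we write $\phi[z,s]=\omega_d^{-1}\int_{B(z,s)}\phi$. Define
\begin{align}
\label{eq:Cup}
\Cup&=\sup\Bigl\{s>0:\ 2J_{\kappa A}(\phi[0,s])\le\inf_{z\in\R^d}\phi[z,1]\ \text{ for some profile }\phi\Bigr\},\\
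\label{eq:Clow}
\Clow&=\Bigl(\frac{T_\beta(A,\theta_0)}{\kappa}\Bigr)^{1/d},
\qquad
\theta_0=\frac{\max\{2d+1-D,\,0\}}{2d}.
\end{align}

\begin{theorem}[Optimal universal constants]
\label{thm:optimal}
Suppose that $k/\log n\to A\in(0,\infty)$.

\thmsubhead{(i) Threshold statement}
Under Assumption~\ref{ass:model}, $\Cup$ is an upper threshold and $\Clow$ is a lower threshold.

\thmsubhead{(ii) Optimality}
Let $D>d\ge1$, $\kappa>1$, $\beta\ge1$ and $\varepsilon\in(0,1)$. There is a sequence of configurations with these parameters in which, whp, $\rho>(1-\varepsilon)\Cup$ and there is a bridge. There is another in which, whp, $\rho<(1+\varepsilon)\Clow$ and there is no bridge.

\thmsubhead{(iii) Value of the upper constant}
We always have $T_1(\kappa A,1)\le(\Cup)^d\le\kappa\,T_1(A,1)$. If $\kappa A\ge3^d$, then $(\Cup)^d=T_1(\kappa A,1)$.
\end{theorem}

\begin{remark}[Comparison of the constants]
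For $A\ge3$ we have $2J_A(2A)>1$, so $T_1(A,1)<2A$. Hence, for $A\ge 3$ and $\beta\le2$,
\[
\frac{A}{2\kappa}\le(\Clow)^d\le(\Cup)^d<2\kappa A .
\]
Both constants in \eqref{eq:kdz} are therefore strictly improved over their whole range. Table~\ref{tab:values} gives examples.

The failure probability is also uniform in $\Delta$. Once $\varepsilon$, the function $k(n)$ and the fixed parameters are given, there are $c>0$ and $n_0$ such that both implications in (i) fail with probability at most $n^{-c}$ for every configuration with $n\ge n_0$. Otherwise we could choose configurations with $n^{(j)}\to\infty$ and failure probabilities above $(n^{(j)})^{-1/j}$, contradicting (i). The same applies to Theorem~\ref{thm:single}. By comparison, the bridging bound of \citet{kdz} contains the term $2\exp(-\underline c\,a^dn_1\Delta^d)$, which is small only when $n\Delta^d$ is large.
\end{remark}

\begin{table}[ht]
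\centering
\caption{Undecided values of $\rho$ for $d=2$, $A=12$ and equal sample sizes, rounded to two decimals. The constants \eqref{eq:kdz} are evaluated at their most favorable parameters, $\varepsilon_0=1/2$ and $a\downarrow0$.}
\label{tab:values}
\smallskip
\begin{tabular}{cccc}
\toprule
$\kappa$ & $D$ & \citet{kdz} & Theorem~\ref{thm:optimal}\\
\midrule
$\downarrow1$ & $3$ & $[0.43,\,16.97]$ & $[3.82,\,3.98]$\\
$\downarrow1$ & $4$ & $[0.43,\,16.97]$ & $[3.72,\,3.98]$\\
$\downarrow1$ & $\ge5$ & $[0.43,\,16.97]$ & $[3.46,\,3.98]$\\
$2$ & $3$ & $[0.31,\,24.00]$ & $[2.70,\,5.41]$\\
\bottomrule
\end{tabular}
\end{table}

A gap remains as $\kappa\downarrow1$. It is explained by the size of the region in which the manifolds nearly touch.

\begin{definition}[Contact exponent]
For $s>1$, let $N(s)$ be the largest number of points of $\{x\in\M_1:\dist(x,\M_2)\le s\Delta\}$ at mutual distances at least $\Delta$. A sequence with $\Delta\to0$ has \emph{contact exponent} $\theta$ if $N(s)=\Delta^{-d\theta+o(1)}$ for each fixed $s>1$.
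\end{definition}

Concentric spheres have $\theta=1$. Two spheres placed side by side in $\R^{d+1}$ have $\theta=1/2$. In higher codimension, spheres that share only $q$ tangent directions at their closest points can have $\theta=q/(2d)$. The exponent is never less than $\theta_0$ (Lemma~\ref{lem:contact}).

\begin{theorem}[The threshold under uniform sampling]
\label{thm:contact}
Let Assumption~\ref{ass:model} hold with each $\mu_i$ uniform, and let $k/\log n\to A\in(0,\infty)$. Suppose that the contact exponent is $\theta$, and that the ratio of the larger to the smaller of the intensities $n_i/\vol(\M_i)$ tends to $b$. Then $T_b(A,\theta)^{1/d}$ is a sharp threshold.
\end{theorem}

\paragraph{Proof sketch.}
At ratio $\rho$, balls of radius $\Delta$ on the two manifolds contain on average about $\rho^d\log n$ and $b\rho^d\log n$ points. Two facing balls both contain at most $k$ points with probability $n^{-J_A(\rho^d)-J_A(b\rho^d)+o(1)}$, and there are $n^{\theta+o(1)}$ sites at which this can happen. This gives Theorem~\ref{thm:contact}. For $\Clow$, the worst case combines the smallest contact region with the highest density on it. For $\Cup$, we compare the cost of a bridge at each site with the cost of a nearby hole. Above $\Cup$ the hole is always cheaper, so a sample without holes has no bridges either. The proofs are in App.~\ref{app:optimal}.

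\section{Discussion}

For a given configuration, the uncertainty zone of the mutual-$k$NN graph has vanishing relative width. If only $d,D,\kappa,\beta$ and $A$ are known, it is exactly $[\Clow,\Cup]$. What remains of the zone is thus due to the unknown geometry and density.

The results have several limits. (i) They are large-sample statements. Unlike \citet{kdz}, we give no explicit sample size beyond which they apply, and we do not determine the width of the transition window. (ii) We use the reach bound and the absence of boundary, whereas their proof needs only the mass bounds. (iii) When $\kappa>1$ and $\kappa A<3^d$, we characterize $\Cup$ by \eqref{eq:Cup} and bound it on both sides, but do not reduce it to a scalar equation. (iv) Like their theorem, ours concern edges between components and do not address connectivity within a component. They are also statements about one graph. Methods based on local linear fits can separate smooth manifolds at smaller offsets \citep{acl}.

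\appendix

\paragraph{Appendix overview.}
App.~\ref{app:single} develops the probabilistic estimates and proves Theorem~\ref{thm:single}. App.~\ref{app:optimal} evaluates these estimates when $k\sim A\log n$ and proves Theorems~\ref{thm:optimal} and~\ref{thm:contact}.

\section{Proof of Theorem~\ref{thm:single}}
\label{app:single}

\subsection{Notation and preliminary estimates}

We assume the hypotheses of Theorem~\ref{thm:single} and use the following abbreviations.
\begin{center}
\begin{tabular}{@{}ll@{}}
$L=\log n$ & logarithmic scale;\\
$\ell=(k/n)^{1/d}$ & neighborhood scale, which tends to $0$;\\
$\nu_i(x,r)=n_i\mu_i(B(x,r))$ & expected number of points of $S_i$ in a ball;\\
$\Tan_p$ & tangent space at $p$, identified with $\R^d$.
\end{tabular}
\end{center}
The positive constants $c$ and $K$ may change from line to line. They may depend on fixed parameters, but not on $n$ or on the points considered. In expressions such as $K\sqrt\eta$ or $K\sigma$, the constant does not depend on the displayed small parameter. Inequalities are asserted for large $n$. An argument by cases splits the sequence into finitely many subsequences.

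The mass bounds and $p_i\ge1/(1+\beta)$ give, for all $z\in\R^d$ viewed in any $d$-plane and more generally for all $z\in\R^D$, all $r>0$ and all pairs,
\begin{equation}
\label{eq:mass}
\mu_i(B(z,r))\le Kr^d,\qquad
c\min\{\|x-y\|,1\}^d\le W\le K\|x-y\|^d .
\end{equation}
The function $J_a(t)$ is nonincreasing in $a$. As a function of $t$ it is convex, nondecreasing and $1$-Lipschitz, and it is strictly increasing where it is positive. It also satisfies $J_{\lambda a}(\lambda t)=\lambda J_a(t)$ for $\lambda>0$.

We quote two facts about a closed $C^2$ submanifold of reach at least $\tau$. First, the exponential map $\Psi_p$ at $p$ is injective on the ball of radius $\tau/4$ in $\Tan_p$, and there the derivative of $v\mapsto\Psi_p(v)-p-v$ has norm at most $5\|v\|/(4\tau)$ \citep[Lemma~1]{al}. Hence $\Psi_p$ has Jacobian $1+O(\|v\|)$, and
\begin{equation}
\label{eq:chart}
\|\Psi_p(v)-p-v\|\le\|v\|^2/\tau .
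\end{equation}
Second, two points at Euclidean distance $t\le\tau/2$ have geodesic distance at most $\tau-\tau\sqrt{1-2t/\tau}\le2t$ \citep[Proposition~6.3]{nsw}. So every point of the manifold at distance $t<\tau/8$ from $p$ equals $\Psi_p(v)$ for some $v$ with $\|v\|\le2t$.

\begin{lemma}[Balls and shells]
\label{lem:geometry}
\begin{enumerate}
\item[(a)] We have $d\mu_i=\omega_d^{-1}f_i\,d\!\vol$ with $\underline c\le f_i\le\overline c$. As $r\to0$, uniformly over $p\in\M_i$ and over bounded $z\in\Tan_p$ and $s>0$,
\[
\mu_i\bigl(B(\Psi_p(rz),sr)\bigr)=r^d\Bigl(\omega_d^{-1}\int_{B(z,s)}f_i(\Psi_p(rv))\,dv+O(r)\Bigr).
\]
In particular, for fixed $s<s'$,
\begin{equation}
\label{eq:annulus}
\underline c\,(s'^d-s^d)-O(r)\le r^{-d}\mu_i\bigl(B(p,s'r)\setminus B(p,sr)\bigr)\le\overline c\,(s'^d-s^d)+O(r).
\end{equation}
\item[(b)] Fix $R>0$ and $\eta\in(0,1]$. For every $z\in\R^D$ and $r\le R\ell$,
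\[
n\mu\bigl(B(z,r+\eta\ell)\setminus B(z,r)\bigr)\le K\sqrt\eta\,k .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every point of $\M_i$ in the ball equals $\Psi_p(rv)$ for a bounded $v$. For bounded $v$, \eqref{eq:chart} gives $\|\Psi_p(rv)-\Psi_p(rz)\|=r\|v-z\|+O(r^2)$. The area formula therefore yields the stated expansion for any measure with a bounded density. Applied to the volume measure, it gives $\vol(\M_i\cap B(p,r))=\omega_dr^d(1+O(r))$. The mass bounds and the differentiation theorem for Radon measures then show that $\mu_i$ has a density in the stated range. So the expansion applies to $\mu_i$.

(b) Suppose that the shell meets $\M_i$ at $p$. Each point of $\M_i$ in the shell equals $\Psi_p(v)$ with $\|v\|\le4(R+1)\ell$. By \eqref{eq:chart} and $\ell\to0$, such a $v$ satisfies $r-\eta\ell\le\|p+v-z\|\le r+2\eta\ell$. Let $v_0$ be the orthogonal projection of $z-p$ on $\Tan_p$. By Pythagoras' theorem, $\|v-v_0\|^2$ lies in an interval of length $K\eta\ell^2$. Hence $\|v-v_0\|$ lies in a subinterval of $[0,(R+2)\ell]$ of length $K\sqrt\eta\,\ell$. These $v$ fill a volume of at most $K\sqrt\eta\,\ell^d$. The density and the Jacobian are bounded, and $n\ell^d=k$.
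\end{proof}

\begin{lemma}[Properties of the cost]
\label{lem:cost}
The following hold for every pair.
\begin{enumerate}
\item[(a)] $I_m\ge J_k(mW)$, and
\[
J_k(mp_1\mu_1(B_x))+J_k(mp_2\mu_2(B_y))\le I_m\le J_k(m\mu(B_x))+J_k(m\mu(B_y)).
\]
\item[(b)] For each $\lambda>1$ there is $c_\lambda>0$ such that, if $mW\ge k/\lambda$, then $I_{\lambda^3m}\ge I_m+c_\lambda mW$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound follows by taking $u=1$ or $v=1$ in \eqref{eq:cost}. The integrand in \eqref{eq:cost} lies between the maximum and the sum of $(1-u)\mathbf 1_{B_x}$ and $(1-v)\mathbf 1_{B_y}$. The sum gives the upper bound. For the lower bound, keep the first function on $\M_1$ and the second on $\M_2$.

(b) The cost is nondecreasing in $m$. Since $\log(uv)\le0$, it also satisfies $I_{\lambda m}\ge\lambda I_m$. Thus $I_{\lambda^3m}\ge I_m+(\lambda-1)I_{\lambda^2m}$. By convexity, $J_k(t)/t$ is nondecreasing. As $\lambda^2mW\ge\lambda k$, we obtain $I_{\lambda^2m}\ge J_k(\lambda^2mW)\ge\lambda J_1(\lambda)\,mW$.
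\end{proof}

Part (a) shows that $Z(m)\ge1$ for $m\le k$ and that $Z(m)\to0$ as $m\to\infty$. So $k\le m^\star<\infty$.

By \eqref{eq:mass}, part (a) and $k\ge A_0L$, we can fix $R\ge1$ such that
\begin{equation}
\label{eq:long}
\|x-y\|>R\ell\quad\Longrightarrow\quad nW\ge4k\ \text{ and }\ I_n(x,y)\ge3L .
\end{equation}
We call these pairs \emph{long} and the others \emph{short}.

To obtain independence we use the standard Poisson coupling. Let $\zeta=n^{-1/4}$. Extend each $S_i$ to an infinite i.i.d.\ sequence. Put the first $\mathrm{Poi}((1-\zeta)n_i)$ terms in $\mathcal P^-$. Put these and the next $\mathrm{Poi}(2\zeta n_i)$ terms in $\mathcal P^+$, all the Poisson numbers being independent. Then $\mathcal P^-$ and $\mathcal P^+\setminus\mathcal P^-$ are independent Poisson processes with intensities $(1-\zeta)n\mu$ and $2\zeta n\mu$. By Chernoff's bound,
\begin{equation}
\label{eq:coupling}
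\PP(\mathcal P^-\subseteq S\subseteq\mathcal P^+)\ge1-e^{-c\sqrt n}.
\end{equation}

\begin{lemma}[Separated representatives]
\label{lem:select}
Fix $R'>0$. For every $r>0$ and every bounded measurable $g:\M_i\to[0,\infty)$, there is a finite set $X\subset\M_i$ with mutual distances greater than $R'r$ such that $\sum_{x\in X}g(x)\ge c\,r^{-d}\int g\,d\mu_i$.
\end{lemma}

\begin{proof}
Tile $\R^D$ by cubes of side $r$. In each cube that meets $\M_i$, choose a point at which $g$ is at least half its supremum over the cube. Each cube has mass at most $Kr^d$, so the chosen values sum to at least $c\,r^{-d}\int g\,d\mu_i$. Color the cubes periodically with a bounded number of colors, so that distinct cubes of one color are more than $R'r$ apart. Keep the color with the largest sum.
\end{proof}

\subsection{The fill-distance scale}

\begin{lemma}[Concentration of the fill distance]
\label{lem:fill}
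\begin{enumerate}
\item[(a)] Uniformly for $n/2\le m\le2n$,
\[
(1-o(1))\frac{L}{\overline c\,p_1m}\le\bar h(m)^d\le(1+o(1))\frac{L}{\underline c\,p_1m}.
\]
\item[(b)] For each $\varepsilon\in(0,1)$ there is $\lambda\in(1,2)$ such that, whp, $(1-\varepsilon)\bar h(m)\le\hmax\le(1+\varepsilon)\bar h(m)$ for $m\in\{n/\lambda,\,n,\,\lambda n\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r\le r_*$ we have $r^{-d}e^{-\overline cp_1mr^d}\le F(m,r)\le2r^{-d}e^{-\underline cp_1mr^d}$. When $r^d\asymp L/n$, the prefactor $r^{-d}$ is $n^{1+o(1)}$. This proves (a).

For (b), put $h=\bar h(m)$ and $\eta=\varepsilon/3$. By definition, $F(m,(1+\eta)h)\le1<F(m,(1-\eta)h)$. By (a) and \eqref{eq:annulus}, moving either radius a further $\eta h$ away from $h$ changes every exponent by at least $cL$, where $c$ does not depend on $\lambda$. Replacing $m$ by $n$ changes the exponents by at most $K(\lambda-1)L$. So, if $\lambda$ is close enough to $1$, the radii $r_\pm=(1\pm2\eta)h$ satisfy
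\[
F(n,r_+)\le n^{-c},\qquad F(n,r_-)\ge n^{c}.
\]

\emph{Upper bound.} Suppose that some $x_0\in\M_i$ is farther than $(1+3\eta)h$ from $S_i$. Then $B(x,r_+)$ misses $S_i$ for all $x\in B(x_0,\eta h)$, a set of $\mu_i$-mass at least $\underline c(\eta h)^d$. The expected $\mu_i$-mass of $\{x:B(x,r_+)\cap S_i=\varnothing\}$ is at most $r_+^dF(n,r_+)$. By Markov's inequality, such an $x_0$ exists with probability at most $Kn^{-c}$.

\emph{Lower bound.} One of the two terms of $F(n,r_-)$, say the $i$th, is at least $n^c/2$. Lemma~\ref{lem:select} gives $X\subset\M_i$ such that the balls $B(x,r_-)$, $x\in X$, are disjoint and $\sum_{x\in X}e^{-\nu_i(x,r_-)}\ge n^{c/2}$. The sets $\M_i\cap B(x,r_-)$ miss $\mathcal P^+$ independently. Since $\zeta L\to0$, each does so with probability at least $\frac12e^{-\nu_i(x,r_-)}$. Hence one of them misses $\mathcal P^+$, except with probability $\exp(-n^{c/2}/2)$. By \eqref{eq:coupling}, $\hmax\ge r_-$ whp.
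\end{proof}

\subsection{Excluding bridges}

\begin{proposition}[First-moment bound]
\label{prop:first}
We have
\[
\PP(\text{a bridge exists})\le e^2n^2\iint e^{-I_n}\,d\mu_1\,d\mu_2 .
\]
Long pairs contribute at most $e^2/n$ to the right side.
\end{proposition}

\begin{proof}
Condition on one draw from $\mu_1$ being $x$ and one draw from $\mu_2$ being $y$. Let $\chi=u^{\mathbf 1_{B_x}}v^{\mathbf 1_{B_y}}$ with $u,v\in(0,1]$. If $\{x,y\}$ is an edge, each of the open balls $B_x,B_y$ contains fewer than $k$ of the other draws. The product of $\chi$ over those draws is then at least $(uv)^k$. By Markov's inequality, this has probability at most
\[
(uv)^{-k}\prod_{i=1}^2\Bigl(\int\chi\,d\mu_i\Bigr)^{n_i-1}
\le(uv)^{-k}\exp\Bigl(2-n\int(1-\chi)\,d\mu\Bigr).
\]
Optimizing over $u,v$ gives $e^{2-I_n(x,y)}$. Now integrate over $(x,y)$ and sum over the $n_1n_2$ choices of draws. The last claim follows from \eqref{eq:long}.
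\end{proof}

\subsection{Producing a bridge}

For a short pair $(x,y)$ and $\eta\in(0,1/3)$, define the caps and the enlarged balls
\[
U=\M_1\cap B(x,\eta\ell),\qquad V=\M_2\cap B(y,\eta\ell),\qquad
B_z^+=B(z,\|x-y\|+3\eta\ell)\quad(z=x,y).
\]
If $(x',y')\in U\times V$, the triangle inequality shows that the closed balls of radius $\|x'-y'\|$ about $x'$ and $y'$ lie in $B_x^+$ and $B_y^+$, respectively. By Lemma~\ref{lem:geometry}(b),
\begin{equation}
\label{eq:enlarged}
n\mu(B_z^+\setminus B_z)\le K\sqrt\eta\,k\qquad(z=x,y).
\end{equation}
Let $\mathcal E_{xy}$ be the event that $U$ and $V$ both meet $\mathcal P^-$, and that $B_x^+$ and $B_y^+$ each contain at most $k$ points of $\mathcal P^+$. If $\mathcal E_{xy}$ and the event in \eqref{eq:coupling} both occur, then any sample points $x'\in U$ and $y'\in V$ form a bridge, however ties are broken. The event $\mathcal E_{xy}$ depends only on the Poisson points in $B(x,(2R+1)\ell)$.

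\begin{lemma}[Probability of a local bridge]
\label{lem:local}
For each $\xi>0$ there is $\eta>0$ such that $\PP(\mathcal E_{xy})\ge\exp(-I_n(x,y)-\xi k)$ for all short pairs.
\end{lemma}

\begin{proof}
Let $G=B_x^+\cup B_y^+$. By \eqref{eq:mass}, $n\mu(G)\le K_0k$ with $K_0$ independent of $\eta$. The expression in \eqref{eq:cost} vanishes at $(1,1)$ and is at most $K_0k+k\log(uv)$. So $I_n\le K_0k$, and the supremum is attained at a point $(u,v)$ with $uv\ge e^{-K_0}$. Put $\chi=u^{\mathbf 1_{B_x}}v^{\mathbf 1_{B_y}}$. Differentiating in $\log u$ shows that $n\int_{B_x}\chi\,d\mu\le k$, with equality if $u<1$. The same holds for $B_y$ and $v$. With $H(t)=1-t+t\log t$, it follows that
\[
n\int H(\chi)\,d\mu=n\int(1-\chi)\,d\mu+k\log u+k\log v=I_n .
\]

Fix $\sigma\in(0,1/2)$. Let $\mathbb Q$ be the law obtained by multiplying the intensities of $\mathcal P^-$ and $\mathcal P^+\setminus\mathcal P^-$ by $(1-\sigma)\chi$ on $G$. Since $H$ is Lipschitz on $[e^{-K_0}/2,1]$, the relative entropy of $\mathbb Q$ with respect to the original law is
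\[
\mathrm{KL}=(1+\zeta)\,n\int_GH\bigl((1-\sigma)\chi\bigr)\,d\mu\le I_n+K\sigma k .
\]
By \eqref{eq:enlarged}, the $\mathbb Q$-mean number of points of $\mathcal P^+$ in each enlarged ball is at most $(1+\zeta)(1-\sigma)(1+K\sqrt\eta)k$. Choose $\eta$ so that this is at most $(1-\sigma/2)k$. The $\mathbb Q$-mean number of points of $\mathcal P^-$ in each cap is at least $c\eta^dk$. As $k\to\infty$, we get $\mathbb Q(\mathcal E_{xy})\to1$ uniformly over short pairs. The data-processing inequality for the indicator of $\mathcal E_{xy}$ gives
\[
-\log\PP(\mathcal E_{xy})\le\frac{\mathrm{KL}+\log2}{\mathbb Q(\mathcal E_{xy})}\le I_n+K\sigma k+o(k).
\]
It remains to take $\sigma$ small.
\end{proof}

\begin{proposition}[Two sufficient conditions]
\label{prop:bridge}
Fix $\alpha\in(0,1)$. There is a bridge whp if either
\begin{enumerate}
\item[(a)] some pair has $nW\le(1-\alpha)k$, or
\item[(b)] $Z(n)\ge e^{\alpha k}$.
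\end{enumerate}
\end{proposition}

\begin{proof}
(a) The pair is short by \eqref{eq:long}. For small $\eta$, \eqref{eq:enlarged} shows that each enlarged ball contains on average at most $(1-\alpha/2)k$ points of $\mathcal P^+$. Each cap contains on average at least $ck$ points of $\mathcal P^-$. So $\mathcal E_{xy}$ fails with probability at most $4e^{-ck}\le4n^{-cA_0}$.

(b) By (a), we may assume that $nW\ge k/2$ for all pairs, so that $W^{-2}\le4\ell^{-2d}$. By \eqref{eq:long}, long pairs contribute at most $1$ to $Z(n)$. Hence
\[
Z(n)\le1+4\ell^{-d}\int g\,d\mu_1,
\qquad
g(x)=\ell^{-d}\int_{\|x-y\|\le R\ell}e^{-I_n(x,y)}\,d\mu_2(y).
\]
Lemma~\ref{lem:select} gives a set $X\subset\M_1$ with mutual distances greater than $(4R+2)\ell$ and $\sum_{x\in X}g(x)\ge ce^{\alpha k}$. Discard the points at which $g$ vanishes. By \eqref{eq:mass}, each remaining $x$ belongs to a short pair $(x,y_x)$ with $e^{-I_n(x,y_x)}\ge cg(x)$. The events $\mathcal E_{xy_x}$ depend on disjoint regions and so are independent. By Lemma~\ref{lem:local} with $\xi=\alpha/2$, their probabilities sum to at least $ce^{\alpha k/2}$. The probability that none occurs is therefore at most $\exp(-ce^{\alpha k/2})$.
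\end{proof}

\subsection{The two directions meet}

\begin{proof}[Proof of Theorem~\ref{thm:single}(i)]
Choose $\lambda>1$ with $\lambda^3<1+\varepsilon$.

Suppose that $n\ge(1+\varepsilon)m^\star$. Then $m=n/\lambda^3$ exceeds $m^\star$, so $Z(m)\le1/k$. We claim that $mW\ge k/\lambda$ for every pair. A pair with $mW<k/\lambda$ would be short, by \eqref{eq:long}. For a small fixed $\eta$, \eqref{eq:enlarged} would then give $mW\le k$ throughout $U\times V$, and hence $I_m=0$ there by Lemma~\ref{lem:cost}(a). This would imply
\[
Z(m)\ge(m/k)^2\,\underline c^{\,2}(\eta\ell)^{2d}=\lambda^{-6}\underline c^{\,2}\eta^{2d}>1/k,
\]
a contradiction. So the claim holds. Consequently every pair has $nW\ge k$ and, by Lemma~\ref{lem:cost}(b), $I_n\ge I_m+c\,nW$. Proposition~\ref{prop:first} now gives
\[
\PP(\text{a bridge exists})\le e^2\,Z(m)\,\sup_{t\ge k}t^2e^{-ct}\le e^{-ck/2}.
\]

Suppose instead that $n\le(1-\varepsilon)m^\star$. Then $\lambda^3n<m^\star$, so $Z(\lambda^3n)>1/k$. If some pair has $nW<k/\lambda$, Proposition~\ref{prop:bridge}(a) applies. Otherwise Lemma~\ref{lem:cost}(b) gives $I_{\lambda^3n}\ge I_n+ck$ for all pairs. Then $Z(n)\ge e^{ck}/k$, and Proposition~\ref{prop:bridge}(b) applies.
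\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}(ii)]
Take $\lambda$ from Lemma~\ref{lem:fill}(b), applied with $\varepsilon/2$.

If $n\ge\lambda m^\star$, there is whp no bridge, by part (i). Otherwise $\bar h(m^\star)\le\bar h(n/\lambda)\le(1+\varepsilon)\hmax$ whp, that is, $\rho\le(1+\varepsilon)C^\star$. In both cases the upper implication holds whp.

If $m^\star\ge\lambda n$, there is whp a bridge, by part (i). Otherwise $\bar h(m^\star)\ge\bar h(\lambda n)\ge(1-\varepsilon)\hmax$ whp, that is, $\rho\ge(1-\varepsilon)C^\star$. In both cases the lower implication holds whp.
\end{proof}

\section{Proofs of Theorems~\ref{thm:optimal} and~\ref{thm:contact}}
\label{app:optimal}

From now on $k/L\to A$. Thus $\ell^d\asymp L/n$, and $J_k(tL)=(J_A(t)+o(1))L$ for fixed $t$. Since $\|x-y\|\ge\Delta$, Lemma~\ref{lem:cost}(a) gives
\begin{equation}
\label{eq:split}
I_n(x,y)\ge J_k(\nu_1(x,\Delta))+J_k(\nu_2(y,\Delta)).
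\end{equation}
By Lemma~\ref{lem:fill}(b), we may replace $\hmax$ by $\bar h(n)$ when proving that a number is an upper or lower threshold. The premise of each implication is then deterministic.

\subsection{The region of near contact}

\begin{proposition}[Number of sites against cost]
\label{prop:sites}
Let $\Delta\to0$. Fix $t_1,t_2>0$ and $\theta\ge0$, and put $\Sigma=J_A(t_1)+J_A(t_2)$.
\begin{enumerate}
\item[(a)] Suppose that $\Sigma>\theta$, that $N(s)\le\Delta^{-d\theta+o(1)}$ for each fixed $s>1$, and that $\nu_i(z,\Delta)\ge t_iL$ for all $z\in\M_i$ within some fixed positive distance of the other component. Then whp there is no bridge.
\item[(b)] Suppose that $\Sigma<\theta$ or $\max\{t_1,t_2\}<A$. Suppose also that for each fixed $\eta>0$ there are at least $\Delta^{-d\theta+o(1)}$ pairs $(x_j,y_j)$, with the $x_j$ at mutual distances at least $\Delta$, such that
\[
\|x_j-y_j\|\le(1+\eta)\Delta,\qquad\nu_1(x_j,\Delta)\le t_1L,\qquad\nu_2(y_j,\Delta)\le t_2L .
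\]
Then whp there is a bridge.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The upper mass bound gives $\Delta\ge c\ell$. If there is no short pair, Proposition~\ref{prop:first} finishes the proof. Otherwise $\Delta\asymp\ell$, and every short pair has $\dist(x,\M_2)\le s\Delta$ for a fixed $s$. These $x$ are covered by $N(s)\le n^{\theta+o(1)}$ balls of radius $\Delta$. So the short pairs have $\mu_1\otimes\mu_2$-measure at most $n^{\theta+o(1)}\ell^{2d}$. By \eqref{eq:split} and Proposition~\ref{prop:first}, a bridge exists with probability at most $e^2/n+n^{\theta-\Sigma+o(1)}$.

(b) The lower mass bound gives $\Delta\le K\ell$. Take $\eta$ small, and consider a pair with $x\in B(x_j,\eta\Delta)$ and $y\in B(y_j,\eta\Delta)$. Then $B_x\subseteq B(x_j,(1+4\eta)\Delta)$, and the ball $B(x_j,\Delta)$ misses $\M_2$. Lemma~\ref{lem:geometry}(b), and the same argument for $y$, give
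\[
n\mu(B_x)\le(t_1+K\sqrt\eta)L,\qquad n\mu(B_y)\le(t_2+K\sqrt\eta)L .
\]
Also $W\le K\Delta^d$. If $\max\{t_1,t_2\}<A$, or if $n\Delta^d$ is at most a sufficiently small multiple of $k$, then Proposition~\ref{prop:bridge}(a) applies. In the remaining case $\Sigma<\theta$ and $\Delta^{-d}=n^{1+o(1)}$. By Lemma~\ref{lem:cost}(a), the pairs under consideration have $I_n\le(\Sigma+K\sqrt\eta+o(1))L$. For different $j$ they form disjoint sets, each of measure at least $\underline c^{\,2}(\eta\Delta)^{2d}$. Hence $Z(n)\ge n^{\theta-\Sigma-K\sqrt\eta-o(1)}$. For small $\eta$, Proposition~\ref{prop:bridge}(b) applies.
\end{proof}

We will use this proposition with $\{t_1,t_2\}=\{t,bt\}$. If $t>T_b(A,\theta)$, then $\Sigma>\theta$. If $t<T_b(A,\theta)$, then $\Sigma<\theta$ when $\theta>0$, and $bt<A$ when $\theta=0$.

\begin{proof}[Proof of Theorem~\ref{thm:contact}]
Let $a_i=\omega_dn_i/\vol(\M_i)$ and $a_{\min}=\min\{a_1,a_2\}\asymp n$. By Lemma~\ref{lem:geometry}(a), $\nu_i(x,r)=(1+O(r))a_ir^d$ on $\M_i$. So $F(n,r)=n^{1-t+o(1)}$ when $a_{\min}r^d=tL$, and therefore $\bar h(n)^d\sim L/a_{\min}$.

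Under the upper premise, the expected counts $\nu_i(\cdot,\Delta)$ on the sparser and the denser component are thus at least $tL$ and $btL$, for some fixed $t>T_b(A,\theta)$. Proposition~\ref{prop:sites}(a) excludes bridges. Under the lower premise they are at most $tL$ and $btL$, for some fixed $t<T_b(A,\theta)$. Proposition~\ref{prop:sites}(b) then applies, with the $x_j$ taken from the definition of $N(1+\eta)$ and with $y_j$ a point of $\M_2$ nearest to $x_j$.
\end{proof}

\begin{lemma}[The least possible contact]
\label{lem:contact}
Let $\Delta\to0$ and $q_0=\max\{2d+1-D,0\}$, so that $\theta_0=q_0/(2d)$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:model}, $N(1+\eta)\ge c\,\Delta^{-d\theta_0}$ for each fixed $\eta\in(0,1)$.
\item[(b)] For each integer $q$ with $q_0\le q\le d$, there are two unit $d$-spheres in $\R^D$ at offset $\Delta$ with contact exponent $q/(2d)$.
\end{enumerate}
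\end{lemma}

\begin{proof}
(a) Let $(x_0,y_0)$ be a closest pair. Both tangent spaces are orthogonal to $y_0-x_0$, so $E=\Tan_{x_0}\cap\Tan_{y_0}$ has dimension $q\ge q_0$. Choose at least $c\Delta^{-q/2}$ vectors $v_j\in E$ with $\|v_j\|^2\le\eta\tau\Delta/2$ and mutual distances at least $2\Delta$. By \eqref{eq:chart}, the points $x_j=\Psi_{x_0}(v_j)$ and $y_j=\Psi_{y_0}(v_j)$ lie within $\eta\Delta/2$ of $x_0+v_j$ and $y_0+v_j$. So $\|x_j-y_j\|\le(1+\eta)\Delta$, and the $x_j$ are at least $\Delta$ apart. Hence $N(1+\eta)\ge c\Delta^{-q/2}$.

(b) Let $e$ be a coordinate vector. Since $2d-q\le D-1$, there are $d$-dimensional coordinate subspaces $E_1,E_2\subseteq e^\perp$ with $\dim(E_1\cap E_2)=q$. Let $\M_1$ be the unit sphere in $\R e\oplus E_1$ with center $-e$. Let $\M_2$ be the unit sphere in $\R e\oplus E_2$ with center $(1+\Delta)e$. A point of $\M_1$ has the form
\[
x=-\tfrac12\|x\|^2e+v+w,\qquad v\in E_1\cap E_2,\quad w\in E_1\cap E_2^\perp .
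\]
Every $y\in\M_2$ is orthogonal to $w$ and has $\langle y,e\rangle\ge\Delta$. Therefore
\begin{equation}
\label{eq:spheres}
\dist(x,\M_2)\ge\max\bigl\{\Delta+\tfrac12\|x\|^2,\ \|w\|\bigr\}.
\end{equation}
So the offset is $\Delta$, attained at $(0,\Delta e)$. The set $\{x:\dist(x,\M_2)\le s\Delta\}$ lies in a box with $q$ sides of length $O(\sqrt\Delta)$ and all other sides of length $O(\Delta)$. Thus $N(s)=O(\Delta^{-q/2})$. The proof of (a) gives the matching lower bound.
\end{proof}

\subsection{Validity of the two constants}

\begin{proof}[Proof that $\Clow$ is a lower threshold]
Suppose that $\Delta<(1-\varepsilon)\Clow\,\bar h(n)$. By Lemma~\ref{lem:fill}(a), $\overline c\,n_1\Delta^d\le tL$ for some fixed $t<T_\beta(A,\theta_0)$. Hence $\Delta\to0$, $\nu_1(\cdot,\Delta)\le tL$ on $\M_1$, and $\nu_2(\cdot,\Delta)\le\beta tL$ on $\M_2$. Lemma~\ref{lem:contact}(a) supplies the pairs required by Proposition~\ref{prop:sites}(b) with $\theta=\theta_0$.
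\end{proof}

\begin{proof}[Proof that $\Cup$ is an upper threshold]
Suppose that $\Delta>(1+\varepsilon)\Cup\,\bar h(n)$, and put $r=(1+\varepsilon/2)\bar h(n)$. Then $F(n,r)\le1$, and $\Delta\ge s'r$ for a fixed $s'>\Cup$. Fix $s$ with $\Cup<s<s'$.

\emph{Step 1: compare a bridge with a nearby hole.} We claim that there is $c_1>0$ such that every $x\in\M_i$ has a point $x'\in\M_i\cap B(x,(s+2)r)$ with
\begin{equation}
\label{eq:compare}
2J_k(\nu_i(x,\Delta))\ge\nu_i(x',r)+2c_1L .
\end{equation}
Define a profile by $\phi(v)=f_i(\Psi_x(rv))/\underline c$ for $\|v\|<s$ and $\phi(v)=\kappa$ otherwise. Since $s>\Cup$, there is $z$ with
\[
2J_{\kappa A}(\phi[0,s])>\phi[z,1].
\]
If $\|z\|>s+1$, then $\phi[z,1]=\kappa\ge\phi[0,1]$ and we may replace $z$ by $0$. So assume $\|z\|\le s+1$, and let $x'=\Psi_x(rz)$.

Put $\Lambda=\underline c\,n_ir^d$. Lemma~\ref{lem:fill}(a) gives $L/\kappa\le\Lambda\le KL$. By Lemma~\ref{lem:geometry}(a) and $1\le f_i/\underline c\le\kappa$,
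\[
\nu_i(x',r)\le\Lambda\bigl(\phi[z,1]+o(1)\bigr),
\qquad
\nu_i(x,\Delta)\ge\Lambda\bigl(\phi[0,s]+s'^d-s^d-o(1)\bigr).
\]
As $\phi[0,s]\le\kappa s^d$, the second bound gives $\nu_i(x,\Delta)\ge\lambda\Lambda\,\phi[0,s]$ for a fixed $\lambda>1$. We also have $k\le\lambda AL\le\lambda\Lambda\,\kappa A$. Monotonicity and homogeneity of $J$ now give
\[
2J_k(\nu_i(x,\Delta))\ge2\lambda\Lambda\,J_{\kappa A}(\phi[0,s])>\lambda\Lambda\,\phi[z,1]\ge\nu_i(x',r)+(\lambda-1-o(1))\Lambda ,
\]
where the last step uses $\phi[z,1]\ge1$. This proves \eqref{eq:compare}.

\emph{Step 2: integrate the comparison.} By \eqref{eq:annulus}, there is a fixed $\eta\in(0,1)$ such that $\nu_i(w,r)\le\nu_i(x',(1+\eta)r)\le\nu_i(x',r)+c_1L$ for all $w\in B(x',\eta r)$. Averaging over these $w$ and using \eqref{eq:compare}, we get
\[
e^{-2J_k(\nu_i(x,\Delta))}\le Kn^{-c_1}r^{-d}\int_{B(x,(s+3)r)}e^{-\nu_i(w,r)}\,d\mu_i(w).
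\]
Integrate over $x$. By Fubini's theorem and \eqref{eq:mass},
\[
\int e^{-2J_k(\nu_i(x,\Delta))}\,d\mu_i(x)\le Kn^{-c_1}r^dF(n,r)\le Kn^{-c_1}r^d .
\]

\emph{Step 3: count bridges.} By \eqref{eq:split}, $e^{-I_n(x,y)}\le e^{-2J_k(\nu_1(x,\Delta))}+e^{-2J_k(\nu_2(y,\Delta))}$. When either term is integrated over short pairs, the other variable contributes a factor of at most $K\ell^d$. By Proposition~\ref{prop:first}, a bridge exists with probability at most
\[
e^2/n+Kn^{2-c_1}\ell^dr^d\le e^2/n+KL^2n^{-c_1}.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:optimal}(i).

\subsection{Matching examples}

Both examples use congruent copies of one fixed manifold, with densities $f_i=f_0w_i$. The weights satisfy $1\le w_i\le\gamma\kappa$ for a fixed $\gamma\in(1/\kappa,1)$, and the normalizing constant $f_0$ tends to some $f_\infty>0$. Small balls have volume $\omega_dr^d(1+O(r))$. So Assumption~\ref{ass:model} holds for large $n$ with $\underline c=\sqrt\gamma f_\infty$, $\overline c=\kappa\underline c$ and a small fixed $r_*$. Below, $\eta>0$ is small in terms of $\varepsilon$.

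\begin{proof}[Proof of Theorem~\ref{thm:optimal}(ii), lower constant]
Take the spheres of Lemma~\ref{lem:contact}(b) with $q=q_0$, and let $n_2=\lfloor\beta n_1\rfloor$. On each sphere, let the weight be $\gamma\kappa$ on the hemisphere centered at the point closest to the other sphere, and $1$ on the opposite hemisphere. Choose $\Delta$ so that
\[
\gamma\kappa f_0n_1\Delta^d=(1+2\eta)\,T_\beta(A,\theta_0)\,L .
\]
By \eqref{eq:spheres} and symmetry, points within a small fixed distance of the other sphere lie well inside the heavy hemispheres. Proposition~\ref{prop:sites}(a), with $t_1=(1+\eta)T_\beta(A,\theta_0)$ and $t_2=\beta t_1$, shows that whp there is no bridge.

The light hemisphere of $\M_1$ gives $F(n,r)\ge cr^{-d}\exp(-(1+O(r))f_0n_1r^d)$. Hence $\bar h(n)^d\ge(1-o(1))L/(f_0n_1)$. By Lemma~\ref{lem:fill}(b), whp $\rho^d\le(1+3\eta)\gamma^{-1}(\Clow)^d$. Take $\eta$ small and $\gamma$ close to $1$.
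\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(ii), upper constant]
\emph{Parameters.} Choose $s>(1-\eta)\Cup$ and a profile $\phi$ with
\[
2J_{\kappa A}(\phi[0,s])\le\psi:=\inf_z\phi[z,1]\in[1,\kappa].
\]
With $s_0=(1-\eta)s$ we have $2J_{\kappa A}(\phi[0,s_0])<\psi$. By homogeneity and continuity, we can fix $t>\phi[0,s_0]/\kappa$ and $\theta$ such that $2J_A(t)<\theta<\psi/\kappa$. In particular $0<\theta<1$. Finally, fix $\gamma\in(1/\kappa,1)$ with $\gamma\psi/\kappa>\theta$ and $\gamma(1+\eta)^d>1$.

\emph{Construction.} Work in $\R^{d+1}\subseteq\R^D$, with $n_1=n_2$. Let $\M_1$ be the boundary of a fixed smooth convex body in $\{x_{d+1}\le0\}$ that contains the flat piece $[0,1]^d\times\{0\}$. Put
\[
f_\infty=\frac{\omega_d}{\gamma\kappa\vol(\M_1)},\qquad r^d=\frac{L}{\kappa f_\infty n_1},\qquad\Delta=s_0r .
\]
Choose $\lfloor n^\theta\rfloor$ points $z_j\in[\frac14,\frac34]^d\times\{0\}$ at mutual distances at least $cn^{-\theta/d}$. This spacing is of larger order than $r$. Define the weight on the \emph{patches} $\M_1\cap B(z_j,sr)$ by
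\[
w_1(z_j+rv)=\min\{\phi(v),\gamma\kappa\}\qquad(\|v\|<s),
\]
and let $w_1=\gamma\kappa$ elsewhere. The patches have total volume $o(1)$, so $f_0\to f_\infty$. Let $(\M_2,\mu_2)$ be the reflection of $(\M_1,\mu_1)$ in the hyperplane $\{x_{d+1}=\Delta/2\}$. The offset is then $\Delta$.

\emph{A bridge exists.} We have $\nu_1(z_j,\Delta)\le(1+o(1))\phi[0,s_0]L/\kappa\le tL$, and the same bound holds at the reflected points. Since $2J_A(t)<\theta$, Proposition~\ref{prop:sites}(b) gives a bridge whp.

\emph{The holes are small.} Let $r'=(1+\eta)r$ and $x\in\M_1$. If $B(x,r')$ misses all the patches, then $\nu_1(x,r')=(\gamma(1+\eta)^d+o(1))L$. If it meets the $j$th patch, then it meets no other, and $w_1(z_j+rv)\ge\gamma\phi(v)$ throughout it. In that case $\nu_1(x,r')\ge(\gamma\psi/\kappa-o(1))L$. The centers of the second kind have mass $O(n^\theta r^d)$. By symmetry,
\[
F(n,r')\le n^{1-\gamma(1+\eta)^d+o(1)}+n^{\theta-\gamma\psi/\kappa+o(1)}\longrightarrow0 .
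\]
So $\bar h(n)\le r'$. By Lemma~\ref{lem:fill}(b), whp $\rho\ge s_0/(1+\eta)^2\ge(1-\eta)^2(1+\eta)^{-2}\,\Cup$.
\end{proof}

\subsection{Evaluating the upper constant}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(iii)]
Write $a=\kappa A$ and $t=T_1(a,1)$. The profile $\phi\equiv1$ shows that $(\Cup)^d\ge t$. Every profile has $\phi[0,s]\ge s^d$ and $\phi[z,1]\le\kappa$. So any $s$ in the set in \eqref{eq:Cup} satisfies $2J_A(s^d/\kappa)\le1$, which gives $(\Cup)^d\le\kappa T_1(A,1)$.

Now let $a\ge3^d$ and $s^d>t$. As $t>a$, we have $s>3$. Let $\phi$ be any profile, and put $\psi=\inf_z\phi[z,1]\ge1$. Integrate the inequality $\omega_d^{-1}\int_{B(z,1)}(\phi-1)\ge\psi-1$ over $z\in B(0,s-1)$. Since $\phi-1\ge0$, Fubini's theorem gives
\[
\phi[0,s]\ge s^d+(s-1)^d(\psi-1)>t+(s-1)^d(\psi-1).
\]
Let $\sigma=J_a'(t)=1-a/t>0$. By convexity, $\frac12=J_a(t)\le\sigma(t-a)=t\sigma^2$, so $2\sigma\ge t^{-1/2}$. Also $s-1\ge\sqrt s$, so $(s-1)^d\ge t^{1/2}$. Using convexity again,
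\[
2J_a(\phi[0,s])>1+2\sigma(s-1)^d(\psi-1)\ge\psi .
\]
Thus $s$ is not in the set in \eqref{eq:Cup}, and $(\Cup)^d=t$.
\end{proof}

\end{document}
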